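\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\bm{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf The computational cost of jackknifing\\ a rank statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kendall's tau and its jackknife variance can be computed together in near-linear time. We study this property for all polynomial rank statistics of fixed order and dimension, on data without ties. For each $q\geqslant3$, we construct a U-statistic computable in $O(n\log^6n)$ time for which deciding whether the jackknife variance is zero is as hard as detecting a directed $q$-cycle. Under the usual hypothesis on cycle detection, no general method therefore improves polynomially on recomputing the statistic $n$ times. Assuming that triangles cannot be counted in near-linear time, we then characterise, by a finite test on the kernels, the statistics whose jackknife variance is computable in near-linear time. Under that assumption, the jackknife variance of Hoeffding's $\Phi^2$ has a near-linear algorithm in dimension two and in no higher dimension, although the statistic has one in every fixed dimension.
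\end{abstract}

\section{Introduction}

Rank statistics are the standard tools for measuring dependence without modelling the margins, and the jackknife is a standard way of estimating their variance (Arvesen, 1969). Applied literally to $n$ observations, it multiplies the cost of a statistic by $n$. For Kendall's tau this factor can be avoided. Knight (1966) computes the statistic in $O(n\log n)$ time, and Newson (2006) obtains its jackknife variance within the same bound. Perreault (2022) does so by extending Knight's algorithm, and treats the $p$-variate tau in $O(n\log^pn)$ time. In this paper, we ask whether a rank statistic that can be computed quickly can always be jackknifed quickly and, if not, which ones can.

Let $\X_1,\dots,\X_n\in\mathbb R^p$ have no ties in any coordinate, and let $R_{ij}$ be the rank of $X_{ij}$ in coordinate $j$. A \emph{rank kernel} is a rational-valued function of finitely many points that depends only on their order in each coordinate. A \emph{rank sum} of degree $k$ is a statistic
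\[
T:=\sum_{r=0}^k\ \sum_{i_1,\dots,i_r\ \mathrm{distinct}}h_r(\X_{i_1},\dots,\X_{i_r})
\]
with rank kernels $h_r$. Grouping tuples by their pattern of equal indices shows that sums with repeated indices, and products of rank sums, are again rank sums. A \emph{polynomial rank statistic} is of the form $\hat\theta=T/a_n+b_n$, with known constants $a_n$ and $b_n$. This covers all U- and V-statistics with rank kernels, and hence the measures of Kendall, Spearman, Hoeffding, and Bergsma and Dassios (2014).

Write $T^{(i)}$ and $\hat\theta^{(i)}$ for the values obtained without $\X_i$, and $\bar\theta$ for the mean of the $\hat\theta^{(i)}$. The jackknife estimator of the variance of $\sqrt n\,\hat\theta$ is
\begin{equation}\label{eq:jack}
\hat\sigma^2:=(n-1)\sum_{i=1}^n(\hat\theta^{(i)}-\bar\theta)^2=\frac{n-1}{n\,a_{n-1}^2}\,J_T,
\qquad J_T:=n\sum_{i=1}^n(T^{(i)})^2-\Bigl(\sum_{i=1}^nT^{(i)}\Bigr)^2.
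\end{equation}
We call a runtime of the form $n\log^{O(1)}n$ \emph{near-linear}.

There is a good reason to expect the jackknife of a U-statistic to be cheap. If each observation is given a weight, the statistic is multilinear in the weights and the differences $T-T^{(i)}$ form its gradient. A gradient costs only a constant factor more than an arithmetic circuit for the function (Baur and Strassen, 1983). This argument, however, needs an algorithm that works for arbitrary weights. We show that a fast algorithm may rest on a cancellation that occurs only when the weights are equal.

Earlier work on higher-order statistics concerns the statistic itself. Weihs et al.\ (2018) use range searching for several multivariate measures. Even-Zohar and Leng (2021) find a large family of bivariate statistics with near-linear algorithms, and Beniamini and Lavee (2024) extend their method. Dudek and Gawrychowski (2020) prove that counting certain patterns of four points is equivalent to counting $4$-cycles, while Duraj et al.\ (2020) relate inversion counts in ranges to triangles. Chen et al.\ (2025) compute U-statistics by expanding them into V-statistics. We know of no earlier lower bound separating a rank statistic from its jackknife variance.

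Our lower bounds are worst-case reductions, which hold unconditionally. To read them as runtime bounds, we use the following unproved hypotheses.
\begin{itemize}
\item[(T)] The triangles of a graph with $m$ edges cannot be counted in time near-linear in $m$. The algorithm of Alon et al.\ (1997) has exponent $4/3$ even if matrices can be multiplied in quadratic time.
\item[(C)] For every $\varepsilon>0$ there is $q$ such that a directed $q$-cycle in a graph with $m$ arcs cannot be detected in $O(m^{2-\varepsilon})$ time (Ancona et al., 2019).
\item[(H)] For no $\varepsilon>0$ can a $6$-clique in a $3$-uniform hypergraph on $N$ vertices be detected in $O(N^{6-\varepsilon})$ time (Lincoln et al., 2018).
\end{itemize}
We do not use the 3SUM and APSP hypotheses, which were refuted by Alman and Vassilevska Williams (2026).

In Section~\ref{sec:hard}, we construct near-linear statistics whose jackknife variance requires essentially quadratic time under (C) or (H), even if any multiplicative error is allowed. In Section~\ref{sec:general}, we determine under (T) exactly when $T$, the vector $(T^{(i)})$ and $J_T$ have near-linear algorithms. We also identify cases in which the jackknife comes for free, and show that an additive error of order $1/n$ in $\hat\sigma$ removes the difficulty. In Section~\ref{sec:phi}, we apply the criterion to Hoeffding's $\Phi^2$.

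The appendices contain the general algorithm with its runtime analysis (Appendix~A) and the matching reduction (Appendix~B). The kernels and $p$ are fixed throughout, and implied constants may depend on them. Comparing two coordinates, or operating on integers of $O(\log n)$ bits, takes unit time.

\section{Statistics whose jackknife requires recomputation}\label{sec:hard}

\subsection{U-statistics}

\begin{theorem}\label{thm:U}
For every $q\geqslant3$ there is a U-statistic of order $q+1$, with a rank kernel in dimension $7$, having the following properties.
\begin{itemize}
\item[(a)] It can be computed in $O(n\log^6n)$ time.
\item[(b)] From a directed graph with $m$ arcs one can construct, in near-linear time, $O(\log m)$ samples of size $O(m)$ such that the graph has a $q$-cycle if and only if $\hat\sigma^2\neq0$ on one of them.
\end{itemize}
Consequently, under (C), for every $\varepsilon>0$ there is $q$ for which $\hat\sigma^2$ cannot be approximated within any finite factor in $O(n^{2-\varepsilon})$ time.
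\end{theorem}

Recomputation takes $O(n^2\log^6n)$ time for every $q$, so the exponent is best possible. The statistic is a difference between two signed counts of chains of concordant observations, obtained by cutting the same cycle at two different places.

\begin{proof}
Group the first six coordinates into three planes, labelled $f\in\{q,1,2\}$. Write $a\prec_fb$ if $\X_a$ is smaller than $\X_b$ in both coordinates of plane $f$. For each \emph{link} $l\in\{1,\dots,q\}$, read modulo $q$, define the matrix
\[
M_l(a,b):=\sgn(X_{b7}-X_{a7})\prod_{f\in\{q,1,2\}\setminus\{l\}}\one(a\prec_fb).
\]
For weights $\bm w\in\mathbb R^n$, let
\begin{equation}\label{eq:chain}
T(\bm w):=\sum_{i_0,\dots,i_q\ \mathrm{distinct}}w_{i_0}\cdots w_{i_q}
\Bigl\{\prod_{l=1}^qM_l(i_{l-1},i_l)-\prod_{l=1}^qM_{l+1}(i_{l-1},i_l)\Bigr\}.
\end{equation}
The U-statistic is $T:=T(\bm e)$ divided by the number of tuples, where $\bm e:=(1,\dots,1)^\top$. Let $H(\bm w)$ be the same sum taken over all tuples.

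\emph{Runtime.} In either product, a proper run of consecutive links omits some $f\in\{q,1,2\}$. The observations along that run increase in plane $f$ whenever the product is nonzero. Hence the only possible repetition is $i_0=i_q$. Subtracting these terms gives
\begin{equation}\label{eq:cancel}
T(\bm w)=H(\bm w)+\sum_{a_1,\dots,a_q}(w_{a_2}-w_{a_1})\prod_{l=1}^qw_{a_l}M_l(a_l,a_{l+1}).
\end{equation}
In particular, $T=\bm e^\top(M_1\cdots M_q-M_2\cdots M_qM_1)\bm e$. Multiplying a vector by $M_l$ amounts to computing weighted orthant sums at all sample points in dimension at most seven. In dimension $d\geqslant2$ such sums take $O(n\log^{d-1}n)$ time (Bentley, 1980), which proves (a).

\emph{Leave-one-out values.} Since $T(\bm w)$ is multilinear, $T-T^{(i)}=\partial_iT(\bm e)$. By \eqref{eq:cancel},
\begin{equation}\label{eq:loo}
T-T^{(i)}=\partial_iH(\bm e)+\sum_{a_1,\dots,a_q}\{\one(a_2=i)-\one(a_1=i)\}\prod_{l=1}^qM_l(a_l,a_{l+1}).
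\end{equation}

\emph{The samples.} Deterministic colour-coding (Alon et al., 1995) reduces the problem to $O(\log m)$ graphs whose vertices form $q$ layers, each arc going from a layer to the cyclically next one. Take one such graph, with an arc leaving every layer. For each original arc $u\to v$, add two \emph{stubs} $u'\to v$ and $u\to v'$, where $u'$ and $v'$ are new vertices in the layers of $u$ and $v$. The observations are the arcs, and the class $\cR_l$ consists of those leaving layer $l$.

Assign link $1$ to plane $q$, the even links to plane $1$, and the remaining links to plane $2$. No link $l$ is assigned to plane $l$, and the pairs $(\cR_l,\cR_{l+1})$ assigned to a given plane are disjoint. In plane $f$, list the classes as $\cR_{f+1},\dots,\cR_{f+q}$. We place the points so that $a\prec_fb$ exactly when the class of $a$ is listed before that of $b$, with one exception: if $a\in\cR_l$, $b\in\cR_{l+1}$ and $l$ is assigned to $f$, then the head of $a$ must also be the tail of $b$.

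To achieve this, put the assigned pairs and the remaining classes in successive squares along the diagonal. Arrange a single class in a decreasing sequence. In the square of a pair, give each vertex its own cell along the antidiagonal. In that cell, put the incoming arcs to the south-west of the outgoing arcs, each group in a decreasing sequence.

In coordinate $7$, list the original arcs by class, from $\cR_1$ to $\cR_q$. Place each stub before or after all of them, as follows. A stub $u'\to v$ in $\cR_l$ and its original arc lie on opposite sides of the original arcs of $\cR_{l+1}$. A stub $u\to v'$ and its original arc lie on opposite sides of those of $\cR_{l-1}$.

\emph{Verification.} A $\prec_f$-chain of $q$ points visits all classes in their listed order. Apply this to the first $q$ and the last $q$ points of a tuple. It shows that the first product in \eqref{eq:chain} is nonzero exactly when $i_0,\dots,i_q$ is a walk whose first arc is in $\cR_1$. The second is nonzero exactly for walks whose first arc is in $\cR_2$.

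The interior arcs of a walk are original. Exchanging the first arc between an original $u\to v$ and its stub $u'\to v$ therefore reverses the sign of the product. The same holds for the last arc and the stub $u\to v'$. Now $\partial_iH(\bm e)$ is a sum, over positions $t$, of signed counts of walks with $i_t=i$. For each $t$, one of the two ends can be exchanged without changing $i_t$. Thus $\partial_iH(\bm e)=0$.

The nonzero products in \eqref{eq:loo} correspond to the $q$-cycles, and each equals $-1$. If $z_i$ is the number of $q$-cycles through arc $i$, then $T-T^{(i)}$ equals $z_i$ on $\cR_1$, $-z_i$ on $\cR_2$ and $0$ elsewhere. These values coincide if and only if there is no $q$-cycle.
\end{proof}

\subsection{V-statistics}

For V-statistics, a single example attains the exponent $2$ under (H). Consider the following \emph{pair problem} of width $d$. The input consists of two nonempty lists $\mathcal A$ and $\mathcal B$ of $d$-tuples, and $d$ sets of pairs $\mathcal E_1,\dots,\mathcal E_d$, all of size at most $m$. One must decide whether some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy $(a_l,b_l)\in\mathcal E_l$ for every $l$.

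\begin{theorem}\label{thm:V}
For every $d\geqslant2$ there is a rank V-statistic in dimension $4d+1$, computable in $O(n\log^2n)$ time, such that the pair problem of width $d$ reduces in near-linear time to deciding whether $\hat\sigma^2=0$ on a sample of size $O(m)$. Under (H), for $d=18$ and every $\varepsilon>0$, its jackknife variance cannot be approximated within any finite factor in $O(n^{2-\varepsilon})$ time.
\end{theorem}

\begin{proof}
Reserve one coordinate, numbered $0$, and group the others into $2d$ planes. Let $D_1,D_1',\dots,D_d,D_d'$ be the corresponding matrices indicating that $\X_a$ is smaller than $\X_b$ in the first coordinate of the plane and larger in the second. Orthant sums in dimension at most three compute
\[
T:=\sum_b\prod_{l=1}^d\ \sum_{a,e}\sgn(X_{e0}-X_{a0})\,D_l(a,e)\,D_l'(e,b).
\]
Given two disjoint sets of observations carrying keys, each matrix can be made to indicate that $a$ is in the first set, $b$ is in the second, and their keys agree. List the two sets by key in both coordinates, exchanging their order within each key, and keep all other comparisons concordant.

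Take as observations the elements of $\mathcal A$, $\mathcal B$, the $\mathcal E_l$, and $d$ further copies $\mathcal A_l$ of $\mathcal A$. Let $D_l$ match $a\in\mathcal A\cup\mathcal A_l$ with the pairs in $\mathcal E_l$ whose first entry is $a_l$. Let $D_l'$ match a pair in $\mathcal E_l$ with those $b\in\mathcal B$ for which $b_l$ is its second entry. In coordinate $0$, put $\mathcal A$ first and its copies last.

Every factor in $T$ is then zero. Deleting an observation outside $\mathcal A$ changes at most one factor of each remaining product, so $T^{(i)}=0$. Deleting $a\in\mathcal A$ gives
\[
T^{(a)}=(-1)^d\sum_{b\in\mathcal B}\prod_{l=1}^d\one\{(a_l,b_l)\in\mathcal E_l\},
\]
which proves the reduction. Finally, a $6$-clique consists of two ordered hyperedges $a$ and $b$ such that the $18$ triples meeting both are hyperedges. This is a pair problem of width $18$ with $m\leqslant N^3$.
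\end{proof}

\section{Computation of $T$ and $J_T$ in general}\label{sec:general}

\subsection{Diagrams and rings}

A \emph{rooted rank sum} of degree $k$ is a vector with entries
\[
c_i=\sum_{r=0}^k\ \sum_{i_1,\dots,i_r}h_r(\X_i,\X_{i_1},\dots,\X_{i_r}),
\]
where $i,i_1,\dots,i_r$ are distinct. Products of rooted rank sums are again rooted rank sums, and $\sum_ic_i$ is a rank sum. The vector $(T^{(i)})$ is a rooted rank sum, so $J_T$ is a rank sum. Every rank sum is also a rooted rank sum with equal entries. It thus suffices to study rooted rank sums.

We first remove the requirement that indices be distinct. When an observation fills several arguments of a kernel, regard the earlier argument as smaller in every coordinate. There is then a unique representation
\begin{equation}\label{eq:normal}
c_i=\sum_{r=0}^kV_r(i),\qquad V_r(i):=\sum_{i_1,\dots,i_r=1}^ng_r(\X_i,\X_{i_1},\dots,\X_{i_r}),
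\end{equation}
in which each rank kernel $g_r$ is symmetric in its last $r$ arguments. To obtain it, let $g_k$ be the symmetrisation of $h_k$ and repeat with $c-V_k$, which has degree $k-1$. For uniqueness, inclusion--exclusion over the subsets of $k$ observations other than $\X_i$ recovers $k!\,g_k$. We call $g_k$ the \emph{leading kernel}.

Refer to the arguments $0,\dots,r$ of a kernel $g$ as \emph{letters}. A \emph{forest} is a sequence of rooted binary trees, with ordered children, in which each letter labels exactly one leaf and every leaf is labelled. Reading the leaves from left to right orders the letters. A \emph{diagram} $\Gamma$ consists of one forest for each coordinate, and so determines a value of $g$. To \emph{flip} an internal node is to exchange its two children. Define
\[
g[\Gamma]:=\sum_S(-1)^{|S|}\,g(\Gamma\text{ with the nodes in }S\text{ flipped}),
\]
where $S$ ranges over the sets of internal nodes.

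A \emph{cluster} is the set of letters below an internal node. A \emph{ring} is a cyclic sequence of at least three clusters in which consecutive clusters intersect, other pairs are disjoint, and no letter belongs to three clusters. We say that $c$ \emph{has a ring} if $g_r[\Gamma]\neq0$ for some $r$ and some diagram $\Gamma$ containing a ring. This is decided by a finite computation that does not involve the data.

Two observations will be useful.
\begin{itemize}
\item[(O1)] If $g$ ignores coordinate $j$ of a letter lying in a cluster of the $j$th forest, then $g[\Gamma]=0$. Indeed, flipping the parent of that letter does not change $g$. In particular, the letter $0$ may be dropped when $c$ is a scalar such as $T$ or $J_T$.
\item[(O2)] Consecutive clusters of a ring are not nested, and hence come from different forests. A ring thus contains at least three letters that each lie in clusters of two forests, and at least four if $p=2$.
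\end{itemize}

\subsection{The classification}

\begin{theorem}\label{thm:class}
Let $c$ be a rooted rank sum of degree $k\geqslant1$ in dimension $p$.
\begin{itemize}
\item[(a)] If $c$ has no ring, all its entries can be computed in $O(n\log^{pk}n)$ time.
\item[(b)] If $c$ has a ring, the triangles of a graph with $m$ edges can be counted using $O(1)$ evaluations of $c$ on samples of size $O(m)$, and $O(m\log^{pk}m)$ further time.
\end{itemize}
In particular, under (T), a polynomial rank statistic and its jackknife variance can be computed simultaneously in near-linear time if and only if neither $T$ nor $J_T$ has a ring.
\end{theorem}

Parts (a) and (b) are proved in Appendices~A and~B. Passing to unrestricted sums in \eqref{eq:normal} and isolating one term follows the approach of Curticapean et al.\ (2017) to subgraph counts. Dyadic reductions between order comparisons and equalities appear in Dudek and Gawrychowski (2020) and Abo Khamis et al.\ (2022). The coefficients $g[\Gamma]$ let us retain all cancellations in an arbitrary kernel, including those in $J_T$.

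The concordance counts behind Kendall's tau have degree one. They involve only two letters and so have no ring, and (a) returns the $O(n\log^pn)$ bound of Perreault (2022). In general, the theorem decides the cases of $J_T$ and of the leave-one-out values separately. We do not know whether $J_T$ can have a near-linear algorithm when the centred leave-one-out values do not.

\subsection{When the jackknife comes for free}

Under (T), the next result applies to every $T$ with a near-linear algorithm.

\begin{corollary}\label{cor:free}
Let $T$ be a rank sum of degree $k\geqslant2$ without a ring.
\begin{itemize}
\item[(a)] If $T$ is the sum defining a U-statistic of order $k\leqslant3$, or of order $k=4$ with $p=2$, then all $T^{(i)}$ can be computed in near-linear time.
\item[(b)] If $a_n=\Theta(n^k)$, then $\hat\sigma$ can be computed in near-linear time up to an additive error $O(1/n)$, uniformly over the data.
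\end{itemize}
\end{corollary}

\begin{proof}
Let $t$ be the leading kernel of $T$, a symmetric function of $k$ points. The rooted rank sum $T-T^{(i)}$ has degree $k-1$ and leading kernel $kt$, which vanishes on diagrams containing a ring. Its other kernels have at most $k-1$ letters. In case (a), this is too few for a ring by (O2), and Theorem~\ref{thm:class} applies.

For (b), compute only the leading term in \eqref{eq:normal}. The remainder is $O(n^{k-2})$, so we obtain each $\hat\theta^{(i)}$ up to $O(n^{-2})$. The triangle inequality in \eqref{eq:jack} gives the claim.
\end{proof}

The approximation in (b) is a form of the infinitesimal jackknife (Jaeckel, 1972). It shows that our lower bounds do not obstruct first-order inference for a non-degenerate statistic. They concern the exact jackknife, and relative accuracy on samples where it is very small.

Under (T), the bound $k\leqslant3$ in (a) cannot be raised for general $p$, since the leave-one-out values in Theorem~\ref{thm:U} count triangles when $q=3$. The bivariate case of (a) covers the Bergsma--Dassios statistic. Its kernel depends, in each coordinate, only on which two letters are lowest. A ring on four letters needs two disjoint pairs as clusters of one forest, and flipping either pair leaves the kernel unchanged.

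\section{Computation of $\hat\Phi^2$ and its jackknife variance}\label{sec:phi}

The statistics of Section~\ref{sec:hard} were designed to be hard to jackknife, but the phenomenon also affects a statistic in common use. Let $\hat C(\bm u):=n^{-1}\sum_a\prod_j\one(R_{aj}/n\leqslant u_j)$ be the empirical copula. Up to a constant factor, the multivariate version of Hoeffding's $\Phi^2$ (Gai{\ss}er et al., 2010) is estimated by the Cram\'er--von Mises statistic
\[
\hat\Phi^2:=\int_{[0,1]^p}\{\hat C(\bm u)-u_1\cdots u_p\}^2\,\mathrm d\bm u=\frac{T}{n^{2p+1}}+3^{-p}.
\]
Here $T:=n^{p-1}E-2^{1-p}G$ is a rank sum of degree $2p+1$, with
\[
E:=\sum_{a,b}\prod_{j=1}^pK_j(a,b),\qquad K_j(a,b):=n-\max(R_{aj},R_{bj}),\qquad G:=\sum_a\prod_{j=1}^p(n^2-R_{aj}^2).
\]
Orthant sums compute $T$ in $O(n\log^{p-1}n)$ time for every $p\geqslant2$; see Heinrich (1996) for the closely related $L_2$-discrepancy. As always, the ranks are recomputed after an observation is deleted.

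\begin{theorem}\label{thm:phi}
For $p=2$, the jackknife variance of $\hat\Phi^2$ can be computed in $O(n\log n)$ time. For every fixed $p\geqslant3$, it can be computed in $n^{3/2}\log^{O(1)}n$ time, and triangle counting reduces in near-linear time to $O(1)$ evaluations of it. Under (T), it thus has no near-linear algorithm for $p\geqslant3$.
\end{theorem}

\begin{proof}
\emph{Algorithms.} Write $a<_Ii$ if $X_{aj}<X_{ij}$ for all $j\in I$. Deleting $\X_i$ subtracts $\one(a,b<_{\{j\}}i)$ from $K_j(a,b)$. Expanding the product in $E^{(i)}$ over subsets $I$ gives
\[
T^{(i)}=\phi_i+(n-1)^{p-1}\psi_i,\qquad
\psi_i:=\sum_{|I|\geqslant2}(-1)^{|I|}\sum_{a,b<_Ii}\ \prod_{j\notin I}K_j(a,b),
\]
where $\phi_i$ collects the terms with $|I|\leqslant1$ and the contribution of $G^{(i)}$. Both $G^{(i)}$ and the term $I=\emptyset$ are obtained from orthant sums. The term $I=\{l\}$ is, up to its coefficient, the cumulative sum over $a<_{\{l\}}i$ of
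\[
\prod_{j\neq l}K_j(a,a)+2\sum_{b<_{\{l\}}a}\prod_{j\neq l}K_j(a,b),
\]
which is again given by orthant sums. Hence $\phi$ takes $O(n\log^{p-1}n)$ time. For $p=2$, $\psi_i$ is the square of an orthant count, which proves the first claim.

For $p\geqslant3$, write $K_j(a,b)=n-R_{aj}+(R_{aj}-R_{bj})\one(R_{aj}<R_{bj})$, and split every comparison of two ranks according to their first differing bit. This expresses $\psi_i$ as a sum of $\log^{O(1)}n$ terms of the form
\[
\alpha(i)\sum_{a,b}\beta(a)\beta'(b)\,\one\{\kappa_1(i)=\kappa_1(a),\ \kappa_2(a)=\kappa_2(b),\ \kappa_3(b)=\kappa_3(i)\},
\]
where the keys $\kappa_s$ are tuples of binary prefixes. After merging equal pairs of keys, each term is a weighted count of the triangles through an edge, in a graph with $O(n)$ edges. All these triangles can be listed in $O(n^{3/2})$ time (Itai and Rodeh, 1978).

\emph{Removing the near-linear part.} For a vector $c$, put $\tilde c_i:=nc_i-\sum_lc_l$. Given $J_T$, we can compute in near-linear time the rank sum
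\[
W:=nJ_T-\sum_i\tilde\phi_i^2=2n(n-1)^{p-1}\sum_i\tilde\phi_i\psi_i+(n-1)^{2p-2}\sum_i\tilde\psi_i^2.
\]
By Theorem~\ref{thm:class}, it suffices to show that $W$ has a ring.

Let $k:=2p+1$ and let $t$ be the leading kernel of $T$. The vector $\psi$ has degree $p$, so $(n-1)^{p-1}\tilde\psi$ has degree $k-1$. It follows that $\tilde\phi$ has degree $k$ and the same leading kernel as $nT^{(i)}-\sum_lT^{(l)}$. Before symmetrisation, this kernel is
\[
\gamma(\bm y_0,\dots,\bm y_k):=k\{t(\bm y_1,\bm y_2,\dots,\bm y_k)-t(\bm y_0,\bm y_2,\dots,\bm y_k)\}.
\]
That of $\psi$ is the sum, over $|I|=2$, of the kernels with letters $0,a,b,(z_j)_{j\notin I}$ given by
\[
\eta_I:=\prod_{j\in I}\one(a,b<_{\{j\}}0)\prod_{j\notin I}\one(a,b<_{\{j\}}z_j).
\]
The two terms of $W$ have degrees $4p+2$ and $4p+1$. Its leading kernel $g$ is therefore the full symmetrisation of $2\sum_I\gamma\,\eta_I$. The factors share only the letter $0$, and we attach to $\gamma$ the $p$ ignored letters arising from $n^p$.

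For a distribution $\mu$ with continuous margins, let $\bar\gamma(\bm x;\mu)$ be the mean of $\gamma$ when $\bm y_0=\bm x$ and the other arguments are independent with law $\mu$. If $\bar\gamma$ vanished identically, then $\mu\mapsto\int t\,\mathrm d\mu^{\otimes k}$ would have zero derivative along every segment and would be constant. But this integral is the population value of $\Phi^2$ minus $3^{-p}$. We may thus fix $\bm x$ and $\mu$ with $\bar\gamma(\bm x;\mu)\neq0$.

\emph{A ring.} Take four letters $x,u,v,z$, and write $[s,s']$ for the tree with children $s$ and $s'$. Place $x$ at $\bm x$, and place the other $4p-2$ letters at independent points of law $\mu$, as one-leaf trees. Replace the leaf $x$ by $[x,u]$ in coordinate $1$ and by $[x,v]$ in coordinate $2$. Put $[[u,z],v]$ first in coordinate $3$. In every remaining case, put $u$, $v$ and $z$ at the start of the forest as one-leaf trees. The resulting random diagram $\Gamma$ contains the ring $\{x,u\},\{u,z,v\},\{v,x\}$. We compute the mean of $g[\Gamma]$ by assigning the letters to the arguments of $\gamma\,\eta_I$ in all possible ways.

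Suppose that a cluster avoiding the shared letter contains letters of both factors. Flipping a minimal such cluster changes neither factor, so the assignment contributes zero. Otherwise each flip affects only one factor. The contribution is then the product of the coefficients of the two diagrams obtained by deleting the letters private to the other factor. Whichever letter is shared, $x$, $u$ and $v$ must now be arguments of a common factor, and its diagram still contains a ring through them.

By the formulas for $E$ and $G$, the kernel $\gamma$ is a combination of kernels in which at most two letters are used in more than one coordinate. By (O1), the common factor must be $\eta_I$, and $x,u,v$ must fill its arguments $0,a,b$ in some order. Exchanging $a$ and $b$ in one coordinate does not change $\eta_I$, so both $\{x,u\}$ and $\{x,v\}$ must contain the argument $0$. Hence $x$ is the shared letter. It follows that $z$ belongs to $\eta_I$ and, by (O1), that $I=\{1,2\}$ and $z=z_3$.

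For each such assignment, coordinates $1$, $2$ and $3$ of $\eta_I$ each contribute $-1$, and the others contribute $1$. The factor $\gamma$ has mean $\bar\gamma(\bm x;\mu)$. The mean of $g[\Gamma]$ is thus a nonzero multiple of $\bar\gamma(\bm x;\mu)$, and $W$ has a ring.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abo Khamis, M., Chichirim, G., Kormpa, A., Olteanu, D., 2022. The complexity of Boolean conjunctive queries with intersection joins. Proc.\ PODS.

Alman, J., Vassilevska Williams, V., 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. J.\ ACM 42.

Alon, N., Yuster, R., Zwick, U., 1997. Finding and counting given length cycles. Algorithmica 17.

Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., Wein, N., 2019. Algorithms and hardness for diameter in dynamic graphs. Proc.\ ICALP.

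Arvesen, J.N., 1969. Jackknifing U-statistics. Ann.\ Math.\ Statist.\ 40.

Baur, W., Strassen, V., 1983. The complexity of partial derivatives. Theoret.\ Comput.\ Sci.\ 22.

Beniamini, G., Lavee, N., 2024. Counting permutation patterns with multidimensional trees. arXiv:2407.04971.

Bentley, J.L., 1980. Multidimensional divide-and-conquer. Commun.\ ACM 23.

Bergsma, W., Dassios, A., 2014. A consistent test of independence based on a sign covariance related to Kendall's tau. Bernoulli 20.

Brandst\"adt, A., Le, V.B., Spinrad, J.P., 1999. Graph Classes: A Survey. SIAM.

Chen, X., Zhang, R., Liu, L., 2025. On computing and the complexity of computing higher-order U-statistics, exactly. arXiv:2508.12627.

Curticapean, R., Dell, H., Marx, D., 2017. Homomorphisms are a good basis for counting small subgraphs. Proc.\ STOC.

Dudek, B., Gawrychowski, P., 2020. Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. Proc.\ ISAAC.

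Duraj, L., Kleiner, K., Polak, A., Vassilevska Williams, V., 2020. Equivalences between triangle and range query problems. Proc.\ SODA.

Even-Zohar, C., Leng, C., 2021. Counting small permutation patterns. Proc.\ SODA.

Gai{\ss}er, S., Ruppert, M., Schmid, F., 2010. A multivariate version of Hoeffding's Phi-square. J.\ Multivariate Anal.\ 101.

Heinrich, S., 1996. Efficient algorithms for computing the $L_2$-discrepancy. Math.\ Comp.\ 65.

Itai, A., Rodeh, M., 1978. Finding a minimum circuit in a graph. SIAM J.\ Comput.\ 7.

Jaeckel, L.A., 1972. The infinitesimal jackknife. Bell Laboratories memorandum.

Knight, W.R., 1966. A computer method for calculating Kendall's tau with ungrouped data. J.\ Amer.\ Statist.\ Assoc.\ 61.

Lincoln, A., Vassilevska Williams, V., Williams, R., 2018. Tight hardness for shortest cycles and paths in sparse graphs. Proc.\ SODA.

Newson, R., 2006. Efficient calculation of jackknife confidence intervals for rank statistics. J.\ Stat.\ Softw.\ 15.

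Perreault, S., 2022. Simultaneous computation of Kendall's tau and its jackknife variance. arXiv:2206.04019.

Reutenauer, C., 1993. Free Lie Algebras. Oxford University Press.

Weihs, L., Drton, M., Meinshausen, N., 2018. Symmetric rank covariances: a generalized framework for nonparametric measures of dependence. Biometrika 105.

Yannakakis, M., 1981. Algorithms for acyclic database schemes. Proc.\ VLDB.

}

\appendix
\section{Algorithm and runtime analysis}

Identify an ordering of letters with a word. To a leaf $a$ associate the word $a$. To a tree whose children have associated expressions $P$ and $Q$, associate $PQ-QP$. For a forest $F$, let $[F]$ be the ordered product of the expressions of its trees. If $g$ is extended multilinearly to combinations of words and $\Gamma=(F_1,\dots,F_p)$, then $g[\Gamma]=g([F_1],\dots,[F_p])$.

\begin{lemma}\label{lem:dyadic}
Fix a set $A$ of letters, and let $x_a\in\{0,1\}^L$, $a\in A$, be distinct. The word listing $A$ in increasing order of $x_a$ is a sum of $O(L^{|A|-1})$ terms
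\begin{equation}\label{eq:term}
\lambda\,[F]\prod_{a\in A}\one(x_a\in B_a)\prod_{C\text{ cluster of }F}\one(\text{the }x_a,\ a\in C,\text{ share their first }\ell_C\text{ bits}).
\end{equation}
Here $\lambda$ belongs to a fixed finite set of rationals, $F$ is a forest on $A$, and each $B_a$ is defined by prescribing $O(1)$ bits. The list of terms does not depend on the $x_a$, and can be generated in $O(L^{|A|-1})$ time.
\end{lemma}

\begin{proof}
Work in the algebra of words modulo those with a repeated letter, in which $\exp$ and $\log$ are finite sums. Write $u\preceq v$ if the string $u$ is a prefix of $v$. Let $P_u$ be the product of the factors $1+a$ with $u\preceq x_a$, in increasing order of $x_a$, and put $Z_u:=\log P_u$.

For $|u|=L$, $Z_u$ is a letter or zero. For $|u|<L$, we have $P_u=P_{u0}P_{u1}$. The Baker--Campbell--Hausdorff theorem (Reutenauer, 1993) states that $\log(e^Ye^Z)-Y-Z$ is a rational combination of iterated commutators with at least two entries. Call this combination $\Lambda(Y,Z)$; commutators with more than $|A|$ entries vanish. Iterating gives
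\[
Z_u=\sum_{a:\,u\preceq x_a}a+\sum_{v:\,u\preceq v,\ |v|<L}\Lambda(Z_{v0},Z_{v1}).
\]

Let $Z_u^S$ be the part of $Z_u$ consisting of words with letter set $S$. We claim that $Z_u^S$ equals $\one(u\preceq x_a\text{ for all }a\in S)$ times a sum of $O(L^{|S|-1})$ terms \eqref{eq:term} on $S$. In these terms $F$ is a single tree, and their list depends on $u$ only through $|u|$.

This is clear for $|S|=1$. For larger $S$, expand a commutator with $t\geqslant2$ entries $Z_{vb_1},\dots,Z_{vb_t}$ over the ordered partitions $(S_1,\dots,S_t)$ of $S$, and apply the claim to each $S_s$. Sum the resulting prefix indicators over the extensions $v$ of $u$ of a given length $\ell$. The sum indicates that the $x_a$, $a\in S$, extend $u$, share their first $\ell$ bits, and have next bit $b_s$ when $a\in S_s$. The new clusters are subsets of $S$ and include $S$, so setting $\ell_C=\ell$ for all of them imposes exactly the required common prefix. There are $O(L\cdot L^{|S|-t})$ terms, which proves the claim.

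The word in the statement is the part of $\exp Z_\emptyset$ with letter set $A$. Expanding the exponential over ordered partitions of $A$ finishes the proof. The same recursion generates the list.
\end{proof}

\begin{lemma}\label{lem:tree}
If a diagram contains no ring, there is a tree whose vertices are the letters and in which every cluster is connected.
\end{lemma}

\begin{proof}
We use the theorem of Duchet, Flament and Slater (see Brandst\"adt et al., 1999, Chapter~1). It states that such a tree exists for a family of sets if and only if the intersection graph is chordal and every pairwise intersecting subfamily has a common element. The first condition holds, since a chordless cycle of length at least four would be a ring.

If the second fails, choose pairwise intersecting clusters $C_1,\dots,C_q$ with empty intersection and with $\sum_s|C_s|$ minimal. Then $q\geqslant4$, as there is no ring. By minimality, for each $s$ there is a letter $a_s$ lying in all these clusters except $C_s$. Two of $a_2,a_3,a_4$ lie below the same child of $C_1$, and that child therefore defines a cluster $C'$. Each $C_s$ misses at most one of these two letters, so it meets $C'$. Replacing $C_1$ by $C'$ contradicts minimality.
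\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
Compute the ranks and fix $r\leqslant k$. In coordinate $j$, represent observation $i$ in the role of letter $a$ by the binary expansion of $(r+1)R_{ij}+a$. These strings have length $L=O(\log n)$ and implement the tie rule of \eqref{eq:normal}.

Apply Lemma~\ref{lem:dyadic} in every coordinate. It expresses $V_r(i)$ as a sum of $O(\log^{pr}n)$ terms $\lambda\,g_r[\Gamma]\,N(i)$. Here $N(i)$ counts the tuples $(i_0,\dots,i_r)$ with $i_0=i$ that satisfy a condition on each single index and, for each cluster of $\Gamma$, agree on a key given by a binary prefix.

Only diagrams without a ring have a nonzero coefficient. For each of them, take the tree of Lemma~\ref{lem:tree} and root it at $0$. Agreement on a cluster is equivalent to agreement along the tree edges inside it. As in Yannakakis (1981), we then have $N=N_0$, where
\[
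N_a(i)=\one(i\text{ is allowed for }a)\prod_{b\text{ child of }a}\ \sum_{i'}N_b(i'),
\]
and the sum is over those $i'$ that agree with $i$ on the keys of all clusters containing $a$ and $b$. These keys are $O(1)$ integers of size $O(n)$, so radix sort evaluates all the sums in $O(n)$ time. Summing over the terms and over $r$ gives $O(n\log^{pk}n)$.
\end{proof}

\section{Reduction from triangle counting}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
Let $r$ be largest such that $g_r[\Gamma]\neq0$ for some diagram $\Gamma$ containing a ring, and fix such a diagram. The terms $V_s$ with $s>r$ can be computed by part (a) and subtracted. We may thus evaluate $V_0+\dots+V_r$.

\emph{Separating the letters.} Let $\cR_0,\dots,\cR_r$ be disjoint sets of observations. For $I\subseteq\{1,\dots,r\}$, evaluate $V_0+\dots+V_r$ on $\cR_0\cup\bigcup_{a\in I}\cR_a$ and sum the entries indexed by $\cR_0$. Combine the results with signs $(-1)^{r-|I|}$. Only tuples meeting each of $\cR_1,\dots,\cR_r$ survive, so we obtain $r!$ times
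\begin{equation}\label{eq:colour}
\sum_{i_0\in\cR_0,\dots,i_r\in\cR_r}g_r(\X_{i_0},\dots,\X_{i_r}).
\end{equation}

\emph{Encoding equalities.} Suppose that each element of $\cR_a$ carries a key for every internal node above $a$. Given a set $S$ of flipped nodes, order the observations in coordinate $j$ lexicographically by the following string. It starts with the position of the tree containing $a$ in the $j$th forest. Next, for each ancestor of $a$ from the root downwards, it lists the key and then a bit indicating the child containing $a$, complemented if the node is in $S$. It ends with a unique identifier.

Sum \eqref{eq:colour} over $S$ with signs $(-1)^{|S|}$, and consider one tuple. If its keys agree at every node, its orderings are those of the flipped diagram, and it contributes $g_r[\Gamma]$.

Otherwise, call a node \emph{bad} if the observations below it disagree on its key or on the key of one of its ancestors. Choose a bad node with no bad descendant. The observations below either child agree on all these keys, so the two children differ on one of them. Comparisons between the two children are therefore settled before the bit of this node is read. Flipping the node changes no comparison within the tuple, and the contributions cancel in pairs. Dividing by $g_r[\Gamma]$, we obtain the number of tuples whose keys agree at every node.

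\emph{Encoding the graph.} Discard isolated vertices. Let $C_1,\dots,C_q$ be a ring of $\Gamma$, and make the keys of all other nodes constant. Each letter $a$ lies in at most two of the $C_s$, and these are consecutive.

If $a\in C_s\cap C_{s+1}$, let the pairs of keys in $\cR_a$ be the ordered pairs of adjacent vertices when $s\leqslant3$, and the pairs $(v,v)$ when $s>3$. If $a$ lies in one $C_s$, give $\cR_a$ one element for each vertex, with that vertex as key. If it lies in none, let $\cR_a$ be a singleton. Tuples with agreeing keys then correspond bijectively to ordered triangles. All samples have size $O(m)$ and are constructed by sorting, and the number of evaluations depends only on $c$.
\end{proof}

\end{document}
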